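\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DK}{\mathrm D_{K}}
\newcommand{\Ham}{\mathrm D_{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pih}{\widehat\pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Optimal Approximate Ranking in Polynomial Time\\ without a Comparison Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ items are to be ranked from $N$ comparisons of random pairs, and that we know only that the better item of each pair wins with probability at least $(1+\gamma)/2$. The minimax number of misordered pairs is known to be of order $\min\{n^2,n^3/(N\gamma^2)\}$. Efficient methods that approach this rate have needed further assumptions, such as equal noise on all pairs, or a constant $\gamma$ together with access to every pair. We give a polynomial-time algorithm that attains the minimax rate up to a universal constant, for every $\gamma$ and every $N\le\binom n2$, without knowing $\gamma$. This follows from an oracle inequality that holds for arbitrary comparison probabilities, transitive or not, and in which both terms are optimal. We also obtain the optimal Hamming error for the top-$k$ items, and show that a nearly linear number of active comparisons matches the guarantee for a full round robin. Finally, under weak stochastic transitivity alone, a second polynomial-time algorithm attains the minimax excess prediction error up to logarithmic factors.
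\end{abstract}

\section{Introduction}

Tournaments, peer grading, surveys and evaluations of machine learning systems all produce noisy comparisons between pairs of items. There are seldom enough of them to determine the order of the items exactly. One therefore asks how close to the true order a given budget of comparisons can bring us, and whether such an approximation can be computed efficiently.

Heckel, Simchowitz, Ramchandran and Wainwright~\cite{HSRW} studied this question without assuming a model for the probabilities $M_{ij}$ that item $i$ beats item $j$. They ordered the items by their Borda scores, that is, their average winning probabilities, and bounded the cost of finding the top-$k$ items up to a Hamming error. They left open other notions of approximation, and the accuracy attainable with a limited budget.

This paper takes up both questions when the target is the order given by the head-to-head contests themselves. Write $A_{ij}:=2M_{ij}-1$ for the advantage of $i$ over $j$. For a ranking $\pi$, in which $\pi(i)<\pi(j)$ means that $i$ is ahead of $j$, and a margin $\gamma\in(0,1]$, define the \emph{deficit}
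\begin{align}\label{eq:deficit}
H_\gamma(\pi):=\sum_{\pi(i)<\pi(j)}\big(1-A_{ij}/\gamma\big)_+ .
\end{align}
The deficit vanishes exactly when every pair favors $\pi$ with advantage at least $\gamma$. This is the \emph{noisy sorting} model of Braverman and Mossel~\cite{BM}. Mao, Weed and Rigollet~\cite{MWR} showed that its minimax Kendall distance from $N$ random comparisons is of order $\min\{n^2,n^3/(N\gamma^2)\}$, using an exponential-time estimator. Their efficient algorithm loses logarithmic factors and requires all advantages to be equal to the same constant. The general case was left open.

\paragraph{Contributions:}
Our main result is a polynomial-time algorithm whose output satisfies
\begin{align}\label{eq:intro}
\EE\,\DK(\pih,\pi)\le C\Big(\frac{n^3}{N\gamma^2}+H_\gamma(\pi)\Big)
\end{align}
for every matrix $M$, every ranking $\pi$ and every $\gamma$. Here $\DK$ counts misordered pairs and $C$ is universal. The case $H_\gamma(\pi)=0$ shows that general noisy sorting has no statistical-computational gap in Kendall distance, not even a logarithmic one. We prove that neither term in~\eqref{eq:intro} can be improved. We then derive optimal bounds on the top-$k$ Hamming error, and a fixed-budget guarantee for active ranking without repeated comparisons. A second algorithm controls the excess prediction error, and remains useful when there is no margin at all.

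\paragraph{Motivation for going beyond scores:}
Split the items into a best, a middle and a worst third. Let the middle items always beat the worst ones, and let the better item have advantage $\gamma=0.1$ in every other pair. Each contest favors the same order. Yet for large $n$, every middle item has a higher Borda score than every one of the best items, so ranking by scores misorders $n^2/9$ pairs even with unlimited data. The scores fail only because some comparisons were made \emph{more} reliable. In contrast, by~\eqref{eq:intro}, a budget of $O(n/\epsilon)$ comparisons orders all but an $\epsilon$ fraction of the pairs correctly.

\paragraph{Related works:}
When every pair may be compared once, the algorithm of~\cite{BM} has total displacement $O_\gamma(n)$, but takes time $n^{O(\gamma^{-4})}$. Much faster algorithms exist under further restrictions on the error probabilities~\cite{GLLP}. Approximation schemes for feedback arc set, in tournaments~\cite{KS} and in semi-random graphs~\cite{MMV}, approximate the number of upsets within a factor $1+\epsilon$. For fixed $\epsilon$ this is too coarse to give~\eqref{eq:intro}. Counting wins is optimal for approximate recovery of the Borda order~\cite{SW}. A large literature~\cite{SBGW,MPW,LM,PCV}, surveyed in~\cite{CV}, assumes strong stochastic transitivity, which fails in the example above.

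Several ingredients have precedents. Semidefinite programs are a classical remedy for ``helpful'' changes to the noise~\cite{FK}. Showing that any two feasible points of a relaxation are close is the approach of the sum-of-squares method in statistics~\cite{HL,KSS}. Localizing repeatedly around the current ranking appears in~\cite{MWR} and, with an NP-hard step, in~\cite{ABE}. Rounding a fractional tournament by its degrees is due to~\cite{CFR}. Our second algorithm uses the small trace norm of triangular matrices, as in~\cite{HKS}, and the rounding methods of~\cite{Sey,ENSS,CaV}. The main new ingredient is the program in Section~\ref{sec:alg}. Its noise term scales with the number of items that must be moved, and its accuracy does not suffer when some advantages are much larger than others.

\section{Problem formulation and background}

\subsection{Pairwise probabilities and rankings}

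The matrix $M\in[0,1]^{n\times n}$ obeys $M_{ij}+M_{ji}=1$ and is otherwise arbitrary. Outcomes of comparisons are independent. A ranking is a bijection from the items to the positions $1,\dots,n$. The Kendall distance $\DK(\sigma,\pi)$ is the number of pairs ordered differently by $\sigma$ and $\pi$. By the Diaconis--Graham inequality~\cite{DG},
\begin{align}\label{eq:DG}
\DK(\sigma,\pi)\le\sum\nolimits_i|\sigma(i)-\pi(i)|\le2\DK(\sigma,\pi).
\end{align}
The top-$k$ set is $S_k(\pi):=\{i:\pi(i)\le k\}$, and $\Ham$ denotes the size of the symmetric difference of two sets. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ the trace norm, and $|\cdot|_1$ the sum of the absolute entries. We write $x_\pm:=\max\{\pm x,0\}$.

\subsection{The passive and active ranking problems}

In the \emph{passive} problem, each pair is compared once with probability $p$, independently, and otherwise not at all. The budget is $N=p\binom n2$, and $p=1$ is a round robin. Our upper bounds also hold for $N\le\binom n2$ pairs drawn uniformly with replacement. To see this, keep the first $\mathrm{Poisson}(N/2)$ draws and discard repeats. This gives the passive problem with $p\asymp N/n^2$, outside an event of probability $e^{-cN}$.

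In the \emph{active} problem the algorithm chooses its pairs sequentially. We forbid comparing a pair twice, so that noise cannot be removed by repetition.

\subsection{Transitivity and relation to feedback arc sets}

Define the \emph{regret} of a ranking as
\[
R(\sigma):=\sum_{\sigma(i)<\sigma(j)}(A_{ij})_- .
\]
If $\sigma$ is used to predict the winner of a random pair, its error probability exceeds that of the best predictor by $R(\sigma)/\binom n2$. Minimizing $R$ is the feedback arc set problem, which is NP-hard even for known $M$.

The matrix is \emph{weakly stochastically transitive} (WST) if $R(\pi)=0$ for some $\pi$. This only asks that some order agree with all the contests. It holds in the Bradley--Terry--Luce, Thurstone, strongly transitive and noisy sorting models. The WST class is too large for $M$ itself to be estimated consistently from a round robin~\cite{SBGW}.

\section{Multiscale-SDP: Algorithm and analysis}

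We first describe the algorithm, and then state its guarantees and the matching lower bounds.

\subsection{The Multiscale-SDP algorithm}\label{sec:alg}

The algorithm improves a ranking $\sigma$ in rounds. In each round it groups the pairs into squares, according to their distance in $\sigma$, and solves a semidefinite program in each square. It has one constant parameter, a power of two $q\ge16$. We assume that $n=2^T$; otherwise we append dummy items in a known order, with advantages $\pm1$, and delete them at the end.

\paragraph{Squares.}
For a power of two $m$, cut the ranking $\sigma$ into consecutive \emph{blocks} of $m$ items. A \emph{square of side $m$} is a product $U\times V$ of two non-adjacent blocks, with $U$ ahead of $V$, whose parent blocks of size $2m$ are adjacent. The following facts are immediate.
\begin{itemize}
\item[(S1)] Squares are disjoint, and each item takes part in at most four squares of each side.
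\item[(S2)] A pair $(i,j)$ in a square of side $m$ has $\sigma(j)-\sigma(i)>m$.
\item[(S3)] A pair in no square of side at least $m$ has $|\sigma(j)-\sigma(i)|<2m$.
\end{itemize}

\paragraph{Data for one round.}
Each round needs fresh noise, although a pair has at most one outcome. We therefore access the data only through the following \emph{release rule}. Attach to each pair a variable $\xi$, uniform on $[0,p]$ if the pair was compared and uniform on $(p,1]$ otherwise. In each round the algorithm chooses a rate $r$ for the pair. The rates of a pair will sum to at most $p/4$. With $s$ the sum of its earlier rates, the rule releases
\begin{itemize}
\item zero, if $\xi\le s$;
\item the real outcome, coded as $\pm1$, if $s<\xi\le s+r$;
\item a fair sign with probability $r$, and zero otherwise, if $\xi>s+r$.
\end{itemize}
Let $Y_{ij}$ be $5/r$ times the value released for $(i,j)$, where $+1$ means that $i$ wins. The fair signs conceal whether the real outcome has already been used.

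\paragraph{The program.}
Fix a square $U\times V$ of side $m\ge q$, with data $Y$ at rate $r$. Cut the positions into \emph{cells} of length $g:=m/q$, and let $a_i:=\lceil\sigma(i)/g\rceil$ be the cell of item $i$. A \emph{label} is an integer within $q^2$ of some $a_i$ with $i\in U\cup V$. The labels form an interval with at most $L:=3q^2$ elements.

A \emph{vector labelling} consists of a unit vector $v_0$ and vectors $v_{ia}$, one for each item $i\in U\cup V$ and label $a$, such that
\[
\sum\nolimits_a v_{ia}=v_0\quad\text{for all }i,\qquad
\ip{v_{ia}}{v_{ja'}}\ge0\quad\text{for all }i\in U,\ j\in V\text{ and }a,a'.
\]
Its \emph{movement} is $\sum_{i,a}\|v_{ia}-\one\{a=a_i\}v_0\|^2$. For $(i,j)\in U\times V$, set
\[
X^\pm_{ij}:=\sum_{\pm(a'-a)\ge3}\ip{v_{ia}}{v_{ja'}},\qquad X^0_{ij}:=1-X^+_{ij}-X^-_{ij}.
\]
These three numbers are nonnegative. They weigh the claims that $i$ is ahead, that $j$ is ahead, and that the pair is undecided.

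Let $\zeta:=C_0L^2\sqrt{m/r}$, where the constant $C_0$ is fixed in Section~\ref{sec:noise}. A matrix $G\in\mathbb R^{U\times V}$ is \emph{$\beta$-quiet} if, for all cells $K\subseteq U$ and $K'\subseteq V$,
\begin{align}\label{eq:quiet}
\|G\|\le\zeta,\qquad
\max\{\|G\one_{K'}\|,\|G^\top\one_K\|\}\le\zeta\sqrt\beta,\qquad
|\one_K^\top G\one_{K'}|\le\zeta\beta .
\end{align}
Given a trial margin $\lambda>0$, the program is
\begin{align}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&\val:=|X^0|_1+|E|_1+4L^2\zeta\beta/\lambda\\
\text{subject to}\quad&X^\pm_{ij}\,(\pm Y_{ij}-\lambda)\ge G^\pm_{ij}-\lambda E_{ij}
\quad\text{for all $(i,j)\in U\times V$ and both signs.}
\end{aligned}
\end{align}
The variables are a number $\beta\in[0,4m]$, a vector labelling with movement at most $\beta$, two $\beta$-quiet matrices $G^\pm$, and a matrix $E$ with nonnegative entries. In words, the data must support each claim with margin $\lambda$, up to a term that looks like noise and a slack that is paid for. Exceeding the margin earns nothing, so very reliable pairs cannot outweigh the others.

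In terms of the Gram matrix of the vectors,~\eqref{eq:sdp} is a semidefinite program of polynomial size. We treat its solution as exact. Errors of size $n^{-C}$ in the constraints and the objective have a negligible effect on the inequalities below. Our bounds are trivial for $p<1/n$, and for $B<1$ below, so all coefficients may be assumed polynomially bounded.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: Multiscale-SDP}\\[2pt]
\textbf{Input:} The probability $p$, and a sampling cap $B$ (by default $B=\infty$).\\
\textbf{Initialization:} Let $\sigma$ be any ranking.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item In each square of $\sigma$ of side $m\ge q$, obtain data at rate $r=\min\{2^{t-T-3}p,\ B/m\}$.
\item In each such square, solve~\eqref{eq:sdp} for all powers of two $\lambda\in[1/(4n),1]$. Take the solution of least value, and set $Q_{ij}=X^+_{ij}$ and $Q_{ji}=1-Q_{ij}$.
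\item For all other pairs, set $Q_{ij}=\one\{\sigma(i)<\sigma(j)\}$.
\item Replace $\sigma$ by a ranking that sorts the numbers $s_i:=1+\sum_{j\ne i}Q_{ji}$ increasingly.
\end{enumerate}
\textbf{Return} $\pih=\sigma$.
\end{minipage}}
\end{center}

\subsection{Guarantees and optimality of the Multiscale-SDP algorithm}

The bounds are governed by the \emph{resolution}
\[
w:=\frac1{p\gamma^2}\asymp\frac{n^2}{N\gamma^2}.
\]

\begin{theorem}\label{thm:main}
For each $\rho\ge1$ there are constants $q$ and $C$, depending only on $\rho$, such that Multiscale-SDP runs in polynomial time and satisfies
\begin{align}\label{eq:main}
\EE\sum\nolimits_i|\pih(i)-\pi(i)|^\rho\le C\big(nw^\rho+n^{\rho-1}H_\gamma(\pi)\big)
\end{align}
for every matrix $M$, every ranking $\pi$ and all $p,\gamma\in(0,1]$. In particular, for $\rho=1$,
\[
\EE\,\DK(\pih,\pi)\le C\Big(\frac n{p\gamma^2}+H_\gamma(\pi)\Big).
\]
\end{theorem}

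In the noisy sorting model, a typical item is thus placed within $O(w)$ positions of its true rank. The case $\rho=2$ bounds Spearman's distance.

The algorithm does not use $\gamma$, so the bound may be optimized over it. For example, suppose that $R(\pi)=0$ and that, for each $\gamma$, an $O(\gamma^\theta)$ fraction of the pairs have $|A_{ij}|<\gamma$. Then the expected fraction of misordered pairs is $O((n/N)^{\theta/(2+\theta)})$. Violations of transitivity are also tolerated, since altering one pair arbitrarily adds at most $2/\gamma$ to the deficit.

The next result shows that both terms of the Kendall bound are needed, whatever the running time. Its first claim with $H=0$ is the lower bound of~\cite{MWR}.

\begin{theorem}\label{thm:lower}
Let $\gamma\le1/2$, $H\ge0$ and $1\le k<n$. There is a universal $c>0$ such that all passive estimators $\pih$ and $\widehat S$ satisfy
\[
\sup\EE\,\DK(\pih,\pi)\ge c\min\{n^2,\ nw+H\},\qquad
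\sup\EE\,\Ham(\widehat S,S_k(\pi))\ge c\min\{k,\ n-k,\ w+\sqrt H\},
\]
where the suprema are over all $(M,\pi)$ with $H_\gamma(\pi)\le H$.
\end{theorem}

\subsection{Top-$k$ selection and active ranking}

As in~\cite{HSRW}, our top-$k$ procedure takes a Hamming tolerance $h$ as input. It runs Multiscale-SDP on shrinking sets of items around the cutoff.

\begin{theorem}\label{thm:topk}
There is a passive polynomial-time algorithm that, given $p$, $k$ and an integer $h$, returns a set of $k$ items with
\[
\EE\,\Ham(\widehat S,S_k(\pi))\le Ch
\qquad\text{whenever}\qquad
h\ge\frac1{p\gamma^2}+\sqrt{H_\gamma(\pi)}\ \text{ for some }\gamma\in(0,1].
\]
\end{theorem}

Every set of $k$ items has error at most $2\min\{k,n-k\}$, so this matches Theorem~\ref{thm:lower} for all $k$.

An active algorithm can save comparisons by sampling large squares sparsely. This is the purpose of the cap $B$.

\begin{theorem}\label{thm:active}
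Given a budget $N$, there is an active polynomial-time algorithm that makes at most $N$ comparisons in expectation, never compares a pair twice, and satisfies, for all $M$, $\pi$ and $\gamma\in(0,1]$,
\[
\EE\,\DK(\pih,\pi)\le C\Big(\frac n{\gamma^2}+H_\gamma(\pi)+n^2\exp\Big(-\frac{cN\gamma^2}{n\log^2n}\Big)\Big).
\]
\end{theorem}

Hence $O(n\gamma^{-2}\log^3n)$ active comparisons give the error $O(n/\gamma^2+H_\gamma(\pi))$. By Theorem~\ref{thm:lower} with $p=1$, comparing all pairs does no better in the worst case.

\subsection{Ranking without a margin}

If many advantages are close to zero, the order may not be identifiable, and the regret is the more useful loss. Define
\[
\Psi_\gamma(\pi):=\max_\sigma\big(\gamma\DK(\sigma,\pi)-R(\sigma)\big)_+ .
\]
Comparing the contributions of each inverted pair shows that $\Psi_\gamma(\pi)\le\gamma\min\{n^2,H_\gamma(\pi)\}$. Unlike the deficit, $\Psi_\gamma$ asks for a margin only on average over the pairs that a competing ranking inverts.

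\begin{theorem}\label{thm:regret}
There is a passive polynomial-time algorithm such that, for all $M$, $\pi$ and $\gamma\in(0,1]$,
\[
\EE\big[R(\pih)+\gamma\DK(\pih,\pi)\big]\le
C\Big(\frac{n\log^{13}n}{p\gamma}+\Psi_\gamma(\pi)+R(\pi)\log^2n\Big).
\]
\end{theorem}

For a WST matrix and $np\ge4$, the choice $\gamma=(np)^{-1/2}$ bounds the excess prediction error by $\sqrt{n/N}$, up to logarithmic factors. This is optimal up to those factors. Indeed, in Theorem~\ref{thm:lower} with this $\gamma$ and $H=0$, each misordered pair has regret at least $\gamma$.

\section{Proofs}

In Section~\ref{sec:pfmain}, the constants $c,C$ may depend on $\rho$ and $q$, whereas $C_\rho$ depends only on $\rho$. Elsewhere constants are universal.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

Fix $M$, $\pi$ and $\gamma$. Write $H:=H_\gamma(\pi)$, $\delta_i:=|\sigma(i)-\pi(i)|$ and $\Phi(\sigma):=\sum_i\delta_i^\rho$. For later use we allow any cap $B$, and prove that
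\begin{align}\label{eq:general}
\EE\,\Phi(\pih)\le C\big(nw^\rho+n^{\rho-1}H+n^{\rho+1}e^{-cB\gamma^2}\big).
\end{align}
The first lemma says that released data behave like fresh data, with each advantage multiplied by a bounded factor.

\begin{lemma}\label{lem:release}
Suppose that rates are chosen as functions of earlier releases, and sum to at most $p/4$ for each pair. Conditionally on all earlier releases, the variables $Y_{ij}$ of different pairs are independent. For a pair with rate $r>0$,
\[
\PP[Y_{ij}\ne0]\le3r,\qquad A'_{ij}:=\EE\,Y_{ij}=\kappa_{ij}A_{ij}\quad\text{with }\kappa_{ij}\in[1,7].
\]
\end{lemma}

Fix a round $t$ and condition on the earlier releases, so that $\sigma$ is fixed. Let $Q^\pi_{ij}:=\one\{\pi(i)<\pi(j)\}$. For a square $\square=U\times V$ of side $m$, define
\[
\err_\square:=\sum_{(i,j)\in\square}|Q_{ij}-Q^\pi_{ij}|,\qquad
b_\square(x):=|\{i\in U\cup V:\delta_i\ge xm\}|,
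\]
and let $H_\square$ be the contribution of its pairs to the deficit. The second lemma is the heart of the proof.

\begin{lemma}\label{lem:square}
If a square has side $m\ge q$ and rate $r$, and $u:=1/(r\gamma^2)\le m$, then
\[
\EE\,\err_\square\le4m\,b_\square(q)+\frac{40m}q\,b_\square(1/4)
+C\Big(\sqrt{mu}\;b_\square(1/q)+H_\square+m^2e^{-cm/u}+m^{-\rho}\Big).
\]
\end{lemma}

Given these lemmas, we show that each round contracts $\Phi$. Let $C_1\ge q$ be a large constant, chosen below. We may assume that $B\gamma^2\ge C_1$, since otherwise~\eqref{eq:general} follows from $\Phi\le n^{\rho+1}$. Put $w_t:=2^{T-t+3}w$, and let $m_0$ be the least power of two that is at least $C_1w_t$. Every square of side $m\ge m_0$ then has
\begin{align}\label{eq:u}
u=\max\{w_t,\ m/(B\gamma^2)\}\le m/C_1 .
\end{align}
All sums over squares below are restricted to sides $m\ge m_0$.

We first bound the loss from sorting. By the rearrangement inequality for convex costs, the new ranking $\sigma'$ is a permutation nearest to the vector $s$ in $\ell_\rho$. Hence
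\begin{align}\label{eq:sort}
\|\sigma'-\pi\|_\rho\le2\|s-\pi\|_\rho .
\end{align}
Let $e_{i,m}$ be the sum of $|Q_{ij}-Q^\pi_{ij}|$ over the partners $j$ of $i$ in squares of side $m$, and let $f_i:=\sum_{m\ge m_0}e_{i,m}$. By (S3), $|s_i-\pi(i)|\le4m_0+f_i$. By (S1), $e_{i,m}\le4m$, so the sides $m\le f_i/16$ contribute at most $f_i/2$ to $f_i$. It follows that
\[
\sum_{m\ge m_0}m^{\rho-1}e_{i,m}\ge(f_i/16)^{\rho-1}f_i/2 .
\]
Summing over $i$ and using~\eqref{eq:sort}, we obtain
\begin{align}\label{eq:round}
\Phi(\sigma')\le C_\rho\Big(nm_0^\rho+\sum\nolimits_\square m^{\rho-1}\err_\square\Big).
\end{align}

Next we sum Lemma~\ref{lem:square} over the squares. By (S1) and a geometric series,
\[
\sum\nolimits_\square m^\rho b_\square(x)\le4\sum_i\sum_{m\le\delta_i/x}m^\rho\le8x^{-\rho}\Phi(\sigma).
\]
Moreover, $\sum_\square H_\square\le H$, and there are at most $2n/m$ squares of side $m$. Together with~\eqref{eq:u}, these facts give
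\begin{align*}
\sum\nolimits_\square m^{\rho-1}\EE\,\err_\square\le{}&
\Big(\frac{32+320\cdot4^\rho}q+\frac{C}{\sqrt{C_1}}\Big)\Phi(\sigma)
+C\big(nw_t^\rho+n^{\rho-1}H+n^{\rho+1}e^{-cB\gamma^2}\big),
\end{align*}
where $C$ does not depend on $C_1$. Choose first $q$ and then $C_1$ large enough. Inequality~\eqref{eq:round} becomes
\[
\EE\,\Phi(\sigma')\le2^{-\rho-1}\Phi(\sigma)+C\big(2^{\rho(T-t)}nw^\rho+n^{\rho-1}H+n^{\rho+1}e^{-cB\gamma^2}\big).
\]
Initially $\Phi\le n^{\rho+1}=2^{(\rho+1)T}$, so iterating over $t=1,\dots,T$ proves~\eqref{eq:general}.

Finally, dummy items add nothing to the deficit. Deleting them multiplies $\Phi$ by at most $2^\rho$, by~\eqref{eq:sort} applied to the positions of the real items. The Kendall bound follows from~\eqref{eq:DG}.

\subsubsection{Proof of Lemma~\ref{lem:release}}

Give every pair an outcome, whether or not it was compared. The variables $\xi$ are independent, uniform on $[0,1]$, and independent of the outcomes. A history of releases determines the rates, and its likelihood is a product over the pairs. The pairs therefore remain independent given the history.

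Consider one pair, with earlier rates $r_1,r_2,\dots$ of sum $s\le1/4$. If all of its releases were zero, then $\xi>s$. Otherwise, let $l$ be the round of its last nonzero release. If $\xi\le s$, the real outcome must have been released in round $l$, because only zeros follow it. Let $\Lambda$ be the probability of the pair's releases before round $l$, given that the real outcome is not among them. The joint probability of its history and of $\{\xi\le s\}$ is at most $r_l\Lambda$. The joint probability of its history and of $\{\xi>s\}$ is
\[
(1-s)\,\Lambda\,\frac{r_l}2\prod_{l'>l}(1-r_{l'})\ge\frac9{32}\,r_l\Lambda .
\]
Thus $\{\xi>s\}$ has conditional probability at least $1/5$. On this event, $\xi$ is uniform on $(s,1]$ and the outcome has its original law. So the real outcome is now released with conditional probability between $r/5$ and $4r/3$. A fair sign is released with probability at most $r$, and has mean zero. Both claims follow.

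\subsubsection{Proof of Lemma~\ref{lem:square}}

We construct a feasible point of~\eqref{eq:sdp} from $\pi$, and then show that any two feasible points of small value are close. Let $\lambda^*$ be the power of two in $(\gamma/4,\gamma/2]$. It is among the trial margins, because $u\le m$ implies $\gamma\ge n^{-1/2}$. Put $\epsilon_{ij}:=2Q^\pi_{ij}-1$. We use the following description of the noise.

\begin{lemma}\label{lem:noise}
There are random matrices $Z$ and $E^*\ge0$ on $U\times V$ such that
\begin{itemize}
\item[i)] $\one_K^\top Z=0$ and $Z\one_{K'}=0$ for all cells $K\subseteq U$ and $K'\subseteq V$;
\item[ii)] $\epsilon_{ij}(Y_{ij}-Z_{ij})\ge\lambda^*(1-E^*_{ij})$ for all $i,j$;
\item[iii)] $\EE|E^*|_1\le C(H_\square+m^2e^{-cm/u})$;
\item[iv)] $\|Z\|\le\zeta/L^2$ with probability at least $1-C(e^{-cm/u}+m^{-\rho-2})$.
\end{itemize}
\end{lemma}

Since $\err_\square\le m^2$, the failure of iv) is covered by the claimed bound. We assume from now on that $\|Z\|\le\zeta/L^2$.

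\paragraph{Step 1: A feasible point.}
If $\delta_i<g$, let $\ell_i:=a_i$. Otherwise let $\ell_i$ be $\lceil\pi(i)/g\rceil$, clipped to the interval of labels. Before clipping, every $\ell_i$ is within one of $\lceil\pi(i)/g\rceil$. Hence
\begin{align}\label{eq:correct}
\ell_j-\ell_i\ge3\quad\text{implies}\quad\pi(i)<\pi(j).
\end{align}
The vector labelling $v^*_{ia}:=\one\{a=\ell_i\}v_0$ has movement at most $\beta^*:=2b_\square(1/q)$. Its matrices $X^{*+},X^{*-},X^{*0}$ have entries in $\{0,1\}$, and all of its claims are correct by~\eqref{eq:correct}.

Consider an undecided pair. If one of its labels was clipped, that item has $\delta_i\ge qm$. Otherwise $|\pi(i)-\pi(j)|<5g$, and by (S2) one of the two items is displaced by at least $m/4$. Each item has at most $10g$ partners that close in $\pi$. Therefore
\begin{align}\label{eq:ties}
|X^{*0}|_1\le m\,b_\square(q)+(10m/q)\,b_\square(1/4).
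\end{align}

Set $G^{*\pm}_{ij}:=\pm X^{*\pm}_{ij}Z_{ij}$. The inequalities in~\eqref{eq:sdp} then hold with $\lambda^*$ and $E^*$, by ii). It remains to check that $G^{*\pm}$ is $\beta^*$-quiet. Up to sign, it is a sum of at most $L^2$ matrices $\mathrm{diag}(x)\,Z\,\mathrm{diag}(y)$, where $x$ and $y$ each indicate the items with one given label. Each of these has norm at most $\|Z\|$. The restriction of $y$ to a cell $K'$ differs from either $\one_{K'}$ or zero in at most $\beta^*$ coordinates, and the same holds for $x$. By i),
\[
\|Z\,\mathrm{diag}(y)\one_{K'}\|\le\|Z\|\sqrt{\beta^*},\qquad
|\one_K^\top\mathrm{diag}(x)\,Z\,\mathrm{diag}(y)\one_{K'}|\le\|Z\|\beta^*,
\]
and likewise for the transpose. Summing proves~\eqref{eq:quiet}. We have found a feasible point, whose value obeys
\begin{align}\label{eq:valstar}
\val^*\le|X^{*0}|_1+|E^*|_1+C\sqrt{mu}\;b_\square(1/q).
\end{align}

\paragraph{Step 2: Quiet matrices have small correlation with labellings.}
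Let $G$ be $\beta$-quiet, and let $X^\pm$ come from any vector labelling with movement at most $\beta'$. Write $v_{ia}=\one\{a=a_i\}v_0+d_{ia}$, so that $\sum_{i,a}\|d_{ia}\|^2\le\beta'$. For fixed labels $a,a'$, expand the inner products into four terms. By~\eqref{eq:quiet} and the Cauchy--Schwarz inequality,
\[
\Big|\sum_{i,j}G_{ij}\ip{v_{ia}}{v_{ja'}}\Big|\le\zeta\beta+2\zeta\sqrt{\beta\beta'}+\zeta\beta'.
\]
Summing over the pairs of labels gives
\begin{align}\label{eq:corr}
|\ip G{X^\pm}|\le2L^2\zeta(\beta+\beta').
\end{align}

\paragraph{Step 3: Comparing two feasible points.}
Let unstarred symbols denote the solution chosen by the algorithm, so that $\val\le\val^*$. Multiply its ``$+$'' constraint by $X^{*-}_{ij}$, multiply the starred ``$-$'' constraint by $X^+_{ij}$, and add over all $(i,j)$. The data $Y$ cancel. Applying~\eqref{eq:corr} twice, we find
\begin{align*}
(\lambda+\lambda^*)\ip{X^+}{X^{*-}}
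&\le\lambda|E|_1+\lambda^*|E^*|_1-\ip{G^+}{X^{*-}}-\ip{G^{*-}}{X^+}\\
&\le\lambda|E|_1+\lambda^*|E^*|_1+4L^2\zeta(\beta+\beta^*).
\end{align*}
Consequently,
\[
\ip{X^+}{X^{*-}}\le(\val-|X^0|_1)+(\val^*-|X^{*0}|_1).
\]
The same bound holds for $\ip{X^-}{X^{*+}}$. Since $X^{*+}$ agrees with $Q^\pi$ outside the undecided pairs,
\[
\err_\square\le\ip{X^+}{X^{*-}}+\ip{X^-}{X^{*+}}+|X^0|_1+2|X^{*0}|_1\le2(\val+\val^*)\le4\val^* .
\]
Now combine~\eqref{eq:ties}, \eqref{eq:valstar} and iii).

\subsubsection{Proof of Lemma~\ref{lem:noise}}\label{sec:noise}

We use the following result of Le, Levina and Vershynin~\cite[Thm.~2.1]{LLV}. Let $\Gamma$ be the adjacency matrix of a graph on $n'$ vertices with independent edges, whose largest edge probability is $d/n'$, and let $z\ge1$. With probability at least $1-(n')^{-z}$, deleting the edges at any set of at most $10n'/d$ vertices leaves a matrix $\Gamma'$ with
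\[
\|\Gamma'-\EE\Gamma\|\le Cz^{3/2}\big(\sqrt d+\sqrt{d'}\big),
\]
where $d'$ is the largest remaining degree and $C$ is universal.

Write $Y=(5/r)(\Gamma^+-\Gamma^-)$, where $\Gamma^\pm$ indicate the positive and the negative entries. By Lemma~\ref{lem:release}, each is a bipartite graph with independent edges of probability at most $3r$. Adjoin two vertices joined with probability $3r$, so that $d=3r(2m+2)\ge6$. Delete all edges at vertices of degree above $2d$.

Expected degrees are at most $d/2$. By Chernoff's bound, a given vertex is affected with probability at most $e^{-cd}$, and the expected number of deleted edges is at most $Cmde^{-cd}$. By Markov's inequality, more than $10n'/d$ vertices are affected with probability at most $de^{-cd}$. Taking $z=\rho+2$, we obtain a decomposition $W:=Y-A'=Z_1+D$, where $D$ holds the deleted entries, such that
\[
\EE|D|_1\le Cm^2e^{-cmr},\qquad
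\PP\big[\|Z_1\|>C_0\sqrt{m/r}\big]\le C(e^{-cmr}+m^{-\rho-2}).
\]
This fixes the constant $C_0$, which depends only on $\rho$.

Let $\Pi$ be the projection that averages within cells, and set
\[
Z:=(I-\Pi)Z_1(I-\Pi),\qquad E^*_{ij}:=\big(1-\epsilon_{ij}(Y_{ij}-Z_{ij})/\lambda^*\big)_+ .
\]
Claims i), ii) and iv) are immediate, since $mr\ge m/u$. For iii), write $Y-Z=A'+\bar W+\bar D$, where
\[
\bar W:=\Pi W+W\Pi-\Pi W\Pi,\qquad \bar D:=(I-\Pi)D(I-\Pi).
\]
As $\gamma/4<\lambda^*\le\gamma/2$,
\begin{align}\label{eq:Estar}
E^*_{ij}\le\frac4\gamma\Big((\gamma-\epsilon_{ij}A'_{ij})_++(|\bar W_{ij}|-\gamma/2)_++|\bar D_{ij}|\Big).
\end{align}
Since $\kappa_{ij}\in[1,7]$, the first terms contribute at most $28H_\square$ in total.

Each $\bar W_{ij}$ is a signed sum of three averages. Each average has at least $m/q$ independent centered terms, whose size and variance are $O(1/r)$. By Bernstein's inequality, its absolute value exceeds $x\ge\gamma/6$ with probability at most $2e^{-cmr\gamma x}$. Integrating over $x$ gives
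\[
\EE(|\bar W_{ij}|-\gamma/2)_+\le C\gamma(u/m)e^{-cm/u}\le C\gamma e^{-cm/u}.
\]

Finally, $|\bar D|_1\le4|D|_1$. Because $mr=(m/u)\gamma^{-2}$ and $m\ge u$, we have $\gamma^{-1}e^{-cmr}\le Ce^{-cm/(2u)}$. Summing~\eqref{eq:Estar} over the square proves iii).

\subsection{Proof of Theorem~\ref{thm:lower}}

Partition the items into known groups that occupy consecutive positions, with advantages $\pm1$ between groups. Draw the order $\pi$ within each group uniformly. Each group is either a singleton or has an even size $m$, and we use one of two choices within groups:
\begin{itemize}
\item[(a)] the advantages are $\pm\gamma$ according to $\pi$, and $m\le\max\{2,w/12\}$;
\item[(b)] the advantages are zero, only one group has size $m$, and $\binom m2\le H$.
\end{itemize}
In both cases $H_\gamma(\pi)\le H$.

Swapping the ranks of two items in a group changes the law of the data by at most $1/2$ in total variation. This is clear in case (b), and for $m=2$. Otherwise, the swap affects at most $2m$ pairs, each contributing divergence at most $p\gamma\log\frac{1+\gamma}{1-\gamma}\le3/w$, and Pinsker's inequality applies. Given $\pi$ up to this swap, any guess of the order of the two items is therefore wrong with probability at least $1/4$.

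Each group of size $m$ thus contributes at least $\binom m2/4$ to the expected Kendall distance. Take $m\le n$ as large as allowed, with $\lfloor n/m\rfloor$ such groups in case (a). The two cases give the bounds $c\min\{n^2,nw\}$ and, for $H\ge1$, $c\min\{n^2,H\}$.

For the Hamming error, center one group of size $m\le2\min\{k,n-k\}$ at the cutoff. Then $m^2/4$ of its pairs straddle the cutoff, and in expectation at least a quarter of them contain a misclassified item. An item lies in $m/2$ such pairs, so the expected error is at least $m/8$. Taking $m$ as large as allowed in each case completes the proof.

\subsection{Proof of Theorem~\ref{thm:topk}}

We may assume that $h\le n$. Let $J\ge2$ be the least integer with $2^Jh\ge2n$. Add dummy items at both ends to form a set $W_J$ of $2^Jh$ items, so that the real items in its better half are exactly $S_k(\pi)$.

For $j=J,\dots,3$, rank $W_j$ by Multiscale-SDP with $\rho=2$ and with $p/j^2$ in place of $p$. Accept the first quarter, reject the last quarter, and let $W_{j-1}$ be the rest. Finally, accept any half of $W_2$. All runs share one release rule, and their rates sum to at most $p/4$. Hence Lemma~\ref{lem:release} and the bound~\eqref{eq:main} hold for each run, conditionally on the earlier runs.

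Let $g_j$ count the items accepted or rejected at stage $j$ that truly lie in the opposite half of $W_j$. Each is displaced by at least $n_j/4$, where $n_j:=2^jh$. Since $w\le h$ and $H_\gamma(\pi)\le h^2$,
\[
\EE g_j\le Cn_j^{-2}\big(n_j(j^2w)^2+n_jH_\gamma(\pi)\big)\le Cj^42^{-j}h .
\]
Let $e_j$ count the items in the worse half of $W_j$ that are eventually accepted. The better half of $W_{j-1}$ contains at most one item from the worse half of $W_j$ for each item wrongly rejected at stage $j$. Hence $e_j\le e_{j-1}+g_j$. As $e_2\le2h$, we get $\EE e_J\le Ch$.

The accepted real items form a set within Hamming distance $2e_J$ of $S_k(\pi)$. Adjusting its size to $k$ at most doubles this distance.

\subsection{Proof of Theorem~\ref{thm:active}}

After padding $n$ to $2^T$, run Multiscale-SDP with $\rho=p=1$ and $B=N/(3nT^2)$. Compare a pair only when the release rule calls for its real outcome, which happens at most once.

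Squares of side $m$ contain at most $2nm$ pairs. By the proof of Lemma~\ref{lem:release}, each of them is compared in a given round with conditional probability at most $4B/(3m)$. There are $T$ rounds and at most $T$ sides, so the expected number of comparisons is at most $3nBT^2=N$. The error bound follows from~\eqref{eq:general} and~\eqref{eq:DG}.

\subsection{Proof of Theorem~\ref{thm:regret}}

Let $\mathcal Q$ be the polytope of arrays $(Q_{ij})_{i\ne j}$ with $Q_{ij}\ge0$, $Q_{ij}+Q_{ji}=1$ and $Q_{il}\le Q_{ij}+Q_{jl}$. It contains $Q^\pi$. We need two lemmas.

\begin{lemma}\label{lem:rounding}
Given $Q\in\mathcal Q$, one can sample in polynomial time a ranking $\sigma'$ such that $\PP[\sigma'(i)<\sigma'(j)]\le\alpha Q_{ij}+n^{-2}$ for all $i\ne j$, where $\alpha=C\log^2n$.
\end{lemma}

\begin{lemma}\label{lem:stair}
If a submatrix of $(\one\{\pi(j)<\pi(i)\})_{i,j}$ contains $x$ ones, then its trace norm is at most $C\sqrt x\log^2n$.
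\end{lemma}

The algorithm runs $T':=2\lceil\log_2n\rceil$ rounds from an arbitrary ranking. Each round obtains data for all pairs at rate $r:=p/(4T')$. Given the current $\sigma$, partition the pairs into the rectangles $\square=U\times V$ formed by sibling blocks of size $m=1,2,4,\dots$, with $U$ ahead of $V$. The last block may be incomplete. Put
\[
\zeta_m:=C\big(\sqrt{m/r}+1/r\big)\log n,\qquad
\mathrm{pen}(Q):=\sum\nolimits_\square\zeta_m\|(1-Q)_\square\|_* .
\]
Compute a minimizer $\widehat Q$ over $\mathcal Q$ of the convex function $\sum_\square\ip{Y_\square}{(1-Q)_\square}+\mathrm{pen}(Q)$. Round it by Lemma~\ref{lem:rounding} to obtain the next ranking $\sigma'$.

Condition on the earlier rounds, and define $F(Q):=\sum_{i\ne j}Q_{ij}(A'_{ij})_-$. Up to an additive constant, $F(Q)$ equals $\sum_\square\ip{A'_\square}{(1-Q)_\square}$. By Lemma~\ref{lem:release} and the matrix Bernstein inequality~\cite{Tro}, with probability at least $1-n^{-4}$ we have $\|(Y-A')_\square\|\le\zeta_m$ for all rectangles. On this event, optimality of $\widehat Q$ and the duality of the operator and trace norms give
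\[
F(\widehat Q)\le F(Q^\pi)+2\,\mathrm{pen}(Q^\pi)\le7R(\pi)+2\,\mathrm{pen}(Q^\pi).
\]

Let $x_\square$ be the number of pairs in $\square$ on which $\sigma$ and $\pi$ disagree. There are at most $n/m$ rectangles of side $m$, so the sum of $\sqrt{x_\square}$ over them is at most $\min\{n,\sqrt{n\DK(\sigma,\pi)/m}\}$. By Lemma~\ref{lem:stair},
\[
\mathrm{pen}(Q^\pi)\le C\big(\sqrt{n\DK(\sigma,\pi)/r}+n/r\big)\log^4n .
\]
Since $(A_{ij})_-\le(A'_{ij})_-$, Lemma~\ref{lem:rounding} and the inequality of arithmetic and geometric means yield
\[
\EE R(\sigma')\le\alpha\,\EE F(\widehat Q)+1\le\frac\gamma4\DK(\sigma,\pi)+C\Big(R(\pi)\log^2n+\frac{n\log^{12}n}{r\gamma}\Big).
\]
Now let $P(\sigma):=R(\sigma)+\gamma\DK(\sigma,\pi)$. By the definition of $\Psi_\gamma$, we have $P(\sigma')\le\Psi_\gamma(\pi)+2R(\sigma')$. Therefore
\[
\EE P(\sigma')\le\frac12P(\sigma)+\Psi_\gamma(\pi)+C\Big(R(\pi)\log^2n+\frac{n\log^{13}n}{p\gamma}\Big).
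\]
Initially $P\le n^2$, and iterating $T'$ times proves the theorem.

\subsubsection{Proof of Lemma~\ref{lem:rounding}}

Give the arc $j\to i$ the length $Q_{ij}$. By the constraints defining $\mathcal Q$, every directed cycle has length at least one. For such lengths and any nonnegative arc costs $c_{ij}$, the algorithm of~\cite{ENSS} finds in polynomial time a feedback arc set of cost at most $\alpha\sum c_{ij}Q_{ij}$. A topological order $\sigma'$ of the remaining arcs then satisfies
\[
\sum_{i\ne j}c_{ij}\big(\one\{\sigma'(i)<\sigma'(j)\}-\alpha Q_{ij}\big)\le0 .
\]
Update the costs by multiplicative weights, using the terms in parentheses as payoffs. These lie in $[-\alpha,1]$, so after polynomially many steps every ordered pair has average payoff at most $n^{-2}$. Return one of the computed rankings uniformly at random.

\subsubsection{Proof of Lemma~\ref{lem:stair}}

Split the ones according to the first binary digit in which $\pi(i)$ and $\pi(j)$ differ. This writes any $a\times b$ submatrix as a sum of $O(\log n)$ matrices, each consisting of all-ones rectangles with disjoint rows and disjoint columns. By the Cauchy--Schwarz inequality, each has trace norm at most $\sqrt{ab}$.

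Now group the nonzero rows of the given submatrix according to the interval $[2^l,2^{l+1})$ that contains their number of ones. A group has at most $x/2^l$ rows. Their supports are nested, so they use fewer than $2^{l+1}$ columns. Each of the $O(\log n)$ groups thus has trace norm $O(\sqrt x\log n)$.

\section{Discussion}

We have shown that the minimax accuracy of approximate ranking under a margin condition is attainable in polynomial time, with no structure on the noise levels and with an optimal dependence on violations of the condition. The algorithm is theoretical: its constants are large, and we have not implemented it. A version with nearly linear running time would be of practical interest.

Other questions remain. In the noisy sorting model, Theorem~\ref{thm:main} bounds the expected largest displacement by $O_\rho(wn^{1/\rho})$ for every fixed $\rho$, whereas~\cite{BM} obtains $O(\log n)$ for constant $\gamma$ and $p=1$. We do not know whether $O(w\log n)$ is efficiently attainable in general. We have not tried to optimize the logarithmic factors in Theorems~\ref{thm:active} and~\ref{thm:regret}. Finally, our passive results use uniformly random pairs, and it is natural to ask what can be done efficiently on an arbitrary comparison graph.

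\end{document}
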